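# Feature Selection for Factored MDPs Is Exponentially Hard with Redundant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature vector often describes the same state several times over: some features carry the dynamics, and the rest are computed from them. We show that such redundant features can remove the exponential advantage of factored Markov decision processes. We construct a factored MDP with $M$ binary features, in-degree 8, and $O(M^2)$ actions and diameter, and add features that are deterministic functions of its current state. The learner knows the factored MDP exactly and sees all of its features at every step, but is not told which of the observed features they are. With $M^{1+\kappa}$ features in total, for any fixed $\kappa>0$, it needs $2^{\Omega(M)}$ steps to earn any reward. A tabular algorithm matches this up to the constant in the exponent. With only $2M$ features in total, the lower bound is $2^{\Omega(M/\log M)}$.

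## 1 Introduction

A designer who does not know the right state representation for a control problem will usually supply too many features. The hope is that a reinforcement learning (RL) algorithm will find the ones that matter, and that the others will cost little extra data.

Factored MDPs (FMDPs) make this hope precise. If each of $M$ features depends on at most $J$ parents, the sample complexity is exponential only in the in-degree $J$, although there are $2^M$ states (Kearns and Koller, 1999). Guo and Brunskill (2017) asked whether this survives when the $M$ necessary features are mixed with unnecessary ones that have complicated dynamics. Under a Diameter Assumption and a Superset Assumption, they gave a bound that grows as $n^{O(J)}$ in the total number of features $n$, whatever the in-degree of the unnecessary features.

Their model also requires all $n$ features to be conditionally independent given the previous state and action. An unnecessary feature may therefore be any function of the *previous* state, but in general not of the *current* one. Yet functions of the current state are among the most common extra features. Examples are a distance computed from two positions, a risk score computed from vital signs, and a pixel rendered from the variables of a game. Such features appear harmless. They add no states and no randomness, and the observed MDP is isomorphic to the original.

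Our contribution is to show that they make feature selection exponentially hard, and to determine how hard.

- For constant in-degree and $n=M^{1+\kappa}$, the worst-case sample complexity is $2^{\Theta(M)}$ (Theorem 1 and Corollary 1). Up to the constant in the exponent, no algorithm improves on ignoring the factored structure.
- The lower bound holds with known dynamics, polynomial diameter, unlimited computation, and the ability to return to any visited state. It is still $2^{\Omega(M/\log M)}$ when each necessary feature is known to be one of two given candidates.
- A bound of $2^{M^{\Omega(1)}}$ holds when all actions share one dependency graph (Corollary 2). It also holds in an episodic variant with two actions and constant noise in every transition, where the unnecessary features share that noise (Theorem 2).

The key idea is to run exponentially many executions of one FMDP at once, on polynomially many features. Almost every way of selecting features then gives a trajectory with exactly the right distribution, so the data cannot say which selection is real.

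## 2 Related Work

Polynomial guarantees for FMDPs of constant in-degree are known when the structure is given (Kearns and Koller, 1999; Osband and Van Roy, 2014; Tian et al., 2020) and when it must be learned (Diuk et al., 2009; Chakraborty and Stone, 2011; Rosenberg and Mansour, 2021). The accompanying lower bounds are also polynomial at constant in-degree. The exponential lower bound of Sun et al. (2019) applies only to model-free algorithms, whereas ours applies to all algorithms.

The closest work on feature selection is that of Guo and Brunskill (2017). We keep their notion of necessary features and drop conditional independence for the unnecessary features only. Efroni et al. (2022) treat unnecessary features that are exogenous, with a bound polynomial in the number of relevant *states*. Deng et al. (2022) allow correlated features but assume a linear value function. Hao et al. (2021) show that sparse linear RL can require a number of episodes linear in $n$. Our bound is nearly exponential in $n$.

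A redundant encoding is a special case of a rich observation. Amortila et al. (2024) prove the closest earlier lower bound: even with a known latent MDP, choosing among $N$ decoders can take nearly $N$ episodes. Their decoders relabel the latent states. Ours only select coordinates, so every variable of a sparse dynamical system is visible at all times. Section 4 explains why this defeats the usual constructions. Misra et al. (2021) obtain positive results for factored latent states under further assumptions on the emissions. General methods for selecting a state representation pay polynomially in the number of candidates (Maillard et al., 2011; Ortner et al., 2014). Our result shows that this cost is unavoidable even for exponentially many overlapping feature subsets with a common sparse model.

The construction borrows the masking of a product by random intermediate values from secure computation (Kilian, 1988; Feige et al., 1994), and the idea of computing on masked values from private circuits (Ishai et al., 2003). Those works hide some values from the observer, while we reveal all values and hide only their positions. Unlike the cryptographic separation of Golowich et al. (2024), our result is unconditional and statistical. Theorem 2 uses the restoring circuits of von Neumann (1956), with a coupling of random majority layers similar to that of Makur et al. (2020).

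## 3 Setting

An FMDP $\mathcal M$ has states $x\in\{0,1\}^M$, a finite action set $\mathcal A$, rewards in $[0,1]$, and transitions
$$P(x'\mid x,a)=\prod_{p=1}^M P_{p,a}\big(x'_p\mid \mathrm{Par}_{p,a}(x)\big).$$
Here $\mathrm{Par}_{p,a}(x)$ is the restriction of $x$ to the parents of feature $p$ under action $a$. The *in-degree* is the size of the largest parent set. As in Kearns and Koller (1999), each action has its own dependency graph. We say that $\mathcal M$ has a *single graph* if the parent sets do not depend on the action.

The *diameter* $D$ is the maximum, over pairs of states, of the least expected time needed to go from one to the other. When it is finite, the optimal average reward $U^*$ does not depend on the initial state.

A *redundant encoding* is a map $\phi:\{0,1\}^M\to\{0,1\}^n$ for which there are coordinates $F_1,\dots,F_M$ with
$$\phi(x)_{F_p}=x_p\qquad\text{for all }x\text{ and }p.$$
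These coordinates are the *necessary features*, and the others are *redundant*. In the environment $(\mathcal M,\phi)$, the state $x_t$ evolves according to $\mathcal M$, and the learner observes $s_t=\phi(x_t)$ and the reward.

Since $\phi$ is injective, the observations form an MDP on the image of $\phi$, with the same diameter and values as $\mathcal M$. Deleting the redundant features leaves exactly $\mathcal M$.

## 4 Difficulty of Hiding the Necessary Features

Consider a combination lock. The FMDP draws $k$ random key bits, the agent types $k$ bits, and a reward is paid if they match. Display each key bit next to its complement, in an unknown order $z\in\{0,1\}^k$. Each attempt by the agent is then a guess of $z$, and one might expect that $2^k$ guesses are needed.

This fails because the in-degree is bounded. The FMDP must compare the two strings in small steps, and every intermediate result is a visible feature. If one feature says whether the first $i$ bits match, the agent learns $z$ one bit at a time. Splitting that feature into random shares is not enough, because the shares and the coins used to make them are visible too.

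So the intermediate features need decoys as well, and these must meet two requirements. First, every selection $z$ other than the agent's guess must show a correctly distributed losing execution. There are $2^k-1$ such selections but only polynomially many features, so the executions must overlap heavily. Second, the FMDP must sometimes pay a reward when the guess is right.

### 4.1 Intuition for the Construction

Work in a field with $2^\ell$ elements. Give position $i$ the weight $\lambda_i=1$ if it was typed correctly, and $\lambda_i=\alpha$ otherwise, where $\alpha$ has multiplicative order greater than $k$. Then $\Lambda=\prod_i\lambda_i$ equals 1 exactly when the whole key is right.

The FMDP draws independent uniform field elements $Y_1,\dots,Y_k$. To imitate this draw, choose uniform $c_1,\dots,c_k$, put $c_0=c_k$, and display
$$Y_i=c_{i-1}+\lambda_i c_i$$
for both possible values of $\lambda_i$. Any selection with $\Lambda\ne1$ sees independent uniform values. The one selection with $\Lambda=1$ sees values whose sum is zero, and that is its only defect.

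The FMDP then computes $\mathbf 1[\Lambda=1]\cdot\sum_iY_i$. In the imitation this is zero for every selection. In a real execution with the right key it is uniform, so it can trigger the reward.

The computation must keep each feature dependent on just one position. Let the *value* of a list $Z_1,Z_2,\dots$ with weights $\lambda_1,\lambda_2,\dots$ be $Z_1+\lambda_1Z_2+\lambda_1\lambda_2Z_3+\cdots$. The imitation has value $(1+\Lambda)c_0$. Appending a list to itself multiplies its value by $1+\Lambda$. In characteristic two, $(1+\Lambda)^2=1+\Lambda^2$, so the doubled list can be rearranged into a list of the original form with weights $\lambda_i^2$. After $\ell$ doublings, the value has been multiplied by
$$(1+\Lambda)^{2^\ell-1}=\mathbf 1[\Lambda\neq1].$$
Adding the original value gives the desired output.

## 5 Construction

Fix integers $\ell,k,b$ with $2\le k\le 2^\ell-2$ and $1\le b\le\ell$, and let $q=2^b$. Let $\mathbb F$ be the field with $2^\ell$ elements, written as $\ell$-bit strings in a fixed basis. Let $\alpha$ generate its multiplicative group. Addition of bit strings is always modulo 2.

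The features of $\mathcal M$ are divided into $k$ *blocks* and a *public part*.

- Block $i$ holds a key $W_i\in\{0,1\}^b$, a bit $u_i$, registers $Y_i,A_i,B_i,R_i\in\mathbb F$, and two $\ell$-bit scratch registers.
- The public part holds a register $E\in\mathbb F$, one scratch register, a clock, and a flag $f$.

The reward is $f$, and the initial state is all zero. Define
$$\gamma_r=\alpha^{2^r},\qquad \lambda_{i,r}=\gamma_r^{\,u_i}=1+u_i(\gamma_r+1).$$
Note that $\gamma_r\neq1$, $\lambda_{i,r+1}=\lambda_{i,r}^2$, and $\lambda_{i,\ell}=\lambda_{i,0}$. The dynamics execute the following program.

---

**Algorithm 1: Lock**

1. Draw $W_1,\dots,W_k$ uniformly.
2. For each of the $kb$ key bits in turn, add to it a bit typed by the agent.
3. $u_i\leftarrow\mathbf 1[W_i\ne0]$ for all $i$.
4. Draw $Y_1,\dots,Y_k$ uniformly, in one step.
5. $A_i\leftarrow Y_i$ for all $i$.
6. **For** $r=0,\dots,\ell-1$, writing $\lambda_i$ for $\lambda_{i,r}$:
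7. $\quad B_i\leftarrow A_i$ for all $i$.
8. $\quad$ **For** $j=1,\dots,k-1$, and for $i=k,k-1,\dots,j+1$:
9. $\qquad$ Draw $R_i$ uniformly.
10. $\qquad (B_j,A_i,R_i)\leftarrow(A_i+\lambda_iB_j+\lambda_jR_i,\ R_i,\ 0)$.
11. $\quad (A_i,B_i)\leftarrow(A_i+\lambda_iB_i,\ 0)$ for all $i$.
12. **For** $i=k,\dots,1$: $\ E\leftarrow A_i+Y_i+\lambda_{i,0}E$.
13. Set $f$ to the first bit of $E$, and all other features to 0.

---

Within a round, think of the registers as a list that starts in the order $A_1,\dots,A_k,B_1,\dots,B_k$. Line 10 swaps the neighbors $A_i,B_j$ into the order $B_j,A_i$. For example, when $k=3$, the register $B_1$ passes $A_3$ and $A_2$, and then $B_2$ passes $A_3$. The final order is $A_1,B_1,\dots,A_k,B_k$, and line 11 merges each pair.

**Instructions.** We break the program into $H$ one-step instructions. Each draw or assignment takes effect in a single instruction, which also clears the scratch registers. An assignment may be preceded by preparatory instructions. These write into the scratch registers of a block, or of the public part, functions of the other registers of that same block or part. Lemma 1 gives the details.

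The clock consists of two arrays of $\lceil\sqrt H\rceil$ bits. Each $h\in\{2,\dots,H\}$ is represented by its own pair of ones, one in each array, with the other clock bits zero.

**Actions.** There are three kinds, with $\beta\in\{0,1\}$.

- $\mathrm{start}$ clears all features, executes line 1, and sets the clock to 2.
- $\mathrm{run}(h,\beta)$, for $2\le h\le H$, checks the two clock bits of $h$. If both are 1, it executes instruction $h$ with typed bit $\beta$ and sets the clock to $h+1$ (to all zeros if $h=H$). Otherwise it clears all features.
- $\mathrm{write}(p,\beta)$ sets feature $p$ to $\beta$ and keeps the others, provided $f=1$. Otherwise it clears all features.

### 5.1 The Reference Process

An observation $s$ contains the public part and $q$ *copies* of every block, indexed by $v\in\{0,1\}^b$. Superscripts denote copies, as in $W_i^v$ and $\lambda_{i,r}^v$. For a *selection* $z=(z_1,\dots,z_k)$, let $s[z]$ be the state of $\mathcal M$ formed by the public part and copy $z_i$ of each block $i$.

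We define a controlled Markov chain on observations, the *reference process*, that does not depend on any selection. Say that a register $Z$ of block $i$ *links $c$ to $c'$ at level $r$* if
$$Z^v=c+\lambda_{i,r}^v\,c'\qquad\text{for every copy }v.$$

The process starts at $s=0$. It returns there after any write action, and after any run action whose clock check fails. Otherwise it handles the clock and the clearing of features as $\mathcal M$ does, and executes instructions as follows.

- **Line 1.** Draw each $W_i^0$ uniformly and set $W_i^v=W_i^0+v$.
- **Line 4.** Draw $c_1,\dots,c_k\in\mathbb F$ uniformly and put $c_0=c_k$. Make $Y_i$ link $c_{i-1}$ to $c_i$ at level 0.
- **Line 9.** If $B_j$ links $c'$ to $c''$ at level $r$, draw $e\in\mathbb F$ uniformly and make $R_i$ link $e$ to $c''$ at level $r$.
- **All other instructions.** Execute the instruction in every copy. When an update to one block, or to the public part, needs operands from a different block, read them from copy 0 of that block.

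Typing preserves the relation $W_i^v=W_i^0+v$. So after line 3, each block $i$ has exactly one copy $g_i$ with $u_i^{g_i}=0$. We call $g=(g_1,\dots,g_k)$ the *guess*. In particular, $\lambda_{i,r}^v$ takes two distinct values as $v$ varies, so the endpoints of a link are determined by $s$. Lemma 4 shows that $B_j$ is always a link at line 9, so the process is well defined.

Let $S$ be the set of observations that the reference process can reach. Let $S_z$ be $S$ without those observations in which the current run has executed line 4 and the guess is $z$. Lemma 5 shows that $s\mapsto s[z]$ is injective on $S_z$. We can therefore define
$$\phi_z(x)=\begin{cases}s&\text{if }x=s[z]\text{ for some }s\in S_z,\\ x\text{ with every block repeated }q\text{ times}&\text{otherwise.}\end{cases}$$
In both cases $\phi_z(x)[z]=x$, so $\phi_z$ is a redundant encoding.

## 6 Theoretical Analysis

Section 6.1 specifies what the learner may do. Section 6.2 states the main theorem and derives it from the lemmas. Section 6.3 proves three small lemmas, and Sections 6.4 and 6.5 analyze the reference process. Section 6.6 treats restricted dynamics.

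### 6.1 Assumptions

The learner may be randomized and history dependent, with no limit on computation. We also grant it the following, each of which only strengthens a lower bound.

**Assumption 1 (Known Model).** The learner is given $\mathcal M$ and the whole family $\{\phi_z\}$. Only $z$ is unknown.

**Assumption 2 (Rewinding).** Before any step, the learner may return the environment to any state it has already visited.

### 6.2 Main Theorem

**Theorem 1.** Let $M$ be sufficiently large, and let $q$ be a power of two with $2\le q\le M$. There are an integer $k=\Omega(M/\log M)$, an FMDP $\mathcal M$ with $M$ binary features, and $q^k$ redundant encodings $\phi_z$ with $n\le qM$ features, for which the following hold with absolute constants.

1. $\mathcal M$ has in-degree at most 8, $O(M^2)$ actions, diameter $O(M^2)$ over all $2^M$ states, and $U^*=1$. Its reward is one of its features. Each necessary feature is one of at most $q$ known candidates.
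2. If $z$ is uniformly random, then for every learner and every $T$, the probability of receiving any reward during the first $T$ steps in $(\mathcal M,\phi_z)$ is at most $T/q^k$.

*Proof.* By Lemma 1, the construction uses at most $Ck\ell$ features for an absolute constant $C$. Take $\ell=\lceil\log_2M\rceil$, $k=\lfloor M/(C\ell)\rfloor$ and $b=\log_2q$. For large $M$ these satisfy the constraints of Section 5. Pad the public part with unused features to reach $M$. Part 1 then follows from Lemmas 1 and 2.

For part 2, say that a step *tries $z$* if it executes line 4 while the guess is $z$. This is determined by the observation and the action, before the transition occurs.

Run the same learner in $(\mathcal M,\phi_z)$ and in the reference process. Both start at $0\in S_z$. By Lemma 6 and induction, the two histories have the same law up to and including the choice of the first action that tries $z$, and all observations until then lie in $S_z$. Rewinding does not affect this, because it returns to an earlier observation in $S_z$. By Lemma 4, every observation in $S$ has $f=0$. Hence
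$$\Pr\nolimits_z(\text{reward within }T\text{ steps})\le\Pr\nolimits_{\rm ref}(\text{one of the first }T\text{ steps tries }z).$$
The law on the right does not depend on $z$, and each step tries at most one selection. So the right-hand sides sum to at most $T$ over the $q^k$ selections. ∎

Taking $q=2$ gives a lower bound of $2^{\Omega(M/\log M)}$ with $n\le 2M$. Larger $q$ gives the optimal order of the exponent.

**Corollary 1.** Fix $\kappa\in(0,1]$. Consider all environments $(\mathcal M,\phi)$ with $M$ binary necessary features, in-degree at most 8, at most $M^3$ actions, diameter at most $M^3$, and $n\le M^{1+\kappa}$. Let $T^*(M)$ be the least $T$ for which some learner has expected average reward at least $U^*-\frac12$ over $T$ steps in every such environment. Then $T^*(M)=2^{\Theta(M)}$, with or without Assumptions 1 and 2.

*Proof.* Apply Theorem 1 with $q$ the largest power of two not exceeding $M^\kappa$. For some $z$, the expected average reward is at most $T/q^k$. So $T^*(M)\ge q^k/2=2^{\Omega(\kappa M)}$.

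For the upper bound we use Theorem 2 of Jaksch et al. (2010). In an MDP with $N$ states and diameter $D$, with probability at least $1-\delta$, the regret of UCRL2 after $T>1$ steps is at most $34DN\sqrt{|\mathcal A|T\log(T/\delta)}$.

There are only $N=2^M$ possible observations. Give each new observation a uniformly random unused name in $\{1,\dots,N\}$, and run UCRL2 on the names. This has the same law as running it on a copy of $\mathcal M$ whose states were randomly renamed in advance. With $\delta=1/4$ and a suitable $T=4^M\mathrm{poly}(M)$, the regret is at most $T/4$ with probability at least $3/4$. The expected regret is then at most $T/2$. ∎

### 6.3 Small Lemmas

**Lemma 1 (Size Lemma).** Algorithm 1 can be implemented with $H=O(k^2\ell^2)$ instructions, $O(k\ell)$ features, and in-degree at most 8.

*Proof.* Multiplication by a constant of $\mathbb F$ is linear on bit strings. Its result can be accumulated in a scratch register in $\ell$ instructions, the $p$-th of which adds bit $p$ of the source times column $p$ of the matrix. Each updated bit reads two bits. The OR in line 3 is accumulated in the same way in $b$ instructions.

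The new value of $B_j$ in line 10 is
$$[A_i+R_i]+B_j+u_i\,[(\gamma_r+1)B_j]+u_j\,[(\gamma_r+1)R_i].$$
Each bracket is prepared in a scratch register of the block that holds its operands. Each bit of the result then depends on six bits. Lines 11 and 12 need four and five bits, after preparing $(\gamma_r+1)B_i$ and $(\gamma_0+1)E$ respectively. Every other update reads at most two bits.

Adding the two clock bits gives at most eight parents under a run action. Under a write action, a feature's parents are itself and $f$. Under start it has none. All draws consist of independent fair bits, so the transitions factor.

There are $O(k^2\ell)$ draws and assignments, each taking $O(\ell)$ instructions. Each block has $O(\ell)$ features, and the clock has $O(\sqrt H)=O(k\ell)$. ∎

**Lemma 2 (Opening Lemma).** A run in which the agent types the key sets $f=1$ with probability $1/2$. Consequently $D\le2H+M$ and $U^*=1$.

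*Proof.* Typing the key makes every $W_i$ zero, so every weight is 1. Line 10 then preserves $A_i+B_j$. Thus $\sum_i(A_i+B_i)$, which is zero after line 7, is still zero before line 11. So every round ends with $\sum_iA_i=0$. Line 12 produces $E=\sum_iY_i$, which is uniform on $\mathbb F$.

From any state, repeated runs therefore reach $f=1$ in at most $2H$ expected steps. Any target state is then reached by $M$ writes, with $f$ written last. Repeating $\mathrm{write}(f,1)$ instead earns reward 1 forever. ∎

**Lemma 3 (Cycle Lemma).** Let $u\in\{0,1\}^k$ be nonzero and let $\lambda_i=\alpha^{u_i}$. With the convention $c_0=c_k$, the map
$$(c_1,\dots,c_k)\mapsto(c_{i-1}+\lambda_ic_i)_{i=1}^k$$
is a bijection of $\mathbb F^k$.

*Proof.* The map is linear. A vector in its kernel has $c_{i-1}=\lambda_ic_i$ for all $i$. So $c_k=c_0=\alpha^{|u|}c_k$, where $|u|$ is the number of ones in $u$. Since $1\le|u|\le k<2^\ell-1$, we have $\alpha^{|u|}\ne1$. Hence $c_k=0$, and then every $c_i=0$. ∎

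### 6.4 Structure of the Reference Process

A list of registers $Z_1,\dots,Z_m$ is a *chain at $\xi$*, at a given level, if there are $d_0,\dots,d_m\in\mathbb F$ with $d_0=d_m=\xi$ such that each $Z_p$ links $d_{p-1}$ to $d_p$ at that level.

**Lemma 4 (Chain Lemma).** Consider any run of the reference process, and let $\xi$ be the element $c_0$ drawn in line 4.

1. After $r$ complete rounds, $A_1,\dots,A_k$ is a chain at $\xi$ at level $r$.
2. Between lines 7 and 11 of round $r$, the $2k$ registers in their current order are a chain at $\xi$ at level $r$.
3. The values written to $B_j^v$ in line 10 and to $E$ in line 12 do not depend on which copy of block $i$ is read.
4. The flag $f$ remains 0.

*Proof.* Claim 1 holds for $r=0$ by lines 4 and 5. Suppose it holds for $r$. Line 7 appends the chain to itself, which gives a chain at $\xi$.

Consider a swap. The neighbors $A_i$ and $B_j$ link $c$ to $c'$ and $c'$ to $c''$, for some $c,c',c''$. Line 9 makes $R_i$ link $e$ to $c''$. Take any copy of block $i$ and any copy of block $j$, with weights $\lambda$ and $\mu$ respectively. Line 10 computes
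$$(c+\lambda c')+\lambda(c'+\mu c'')+\mu(e+\lambda c'')=c+\mu e .$$
This does not involve $\lambda$, which proves claim 3 for line 10. Afterwards $B_j$ links $c$ to $e$, and $A_i$ links $e$ to $c''$. So the swapped list is a chain, which proves claim 2.

At line 11, $A_i$ and $B_i$ are neighbors, and within each copy they have the same weight $\lambda$. The line computes
$$(c+\lambda c')+\lambda(c'+\lambda c'')=c+\lambda^2c'' .$$
So the merged registers form a chain at level $r+1$. This completes the induction.

Level $\ell$ is the same as level 0. At line 12, therefore, $A_i$ links some $d_{i-1}$ to $d_i$ and $Y_i$ links $c_{i-1}$ to $c_i$, both at level 0, with $d_0=d_k=c_0=c_k$. We claim that $E=c_i+d_i$ just before index $i$ is processed. For $i=k$, both sides are 0. If the claim holds for $i$, then reading any copy, with weight $\lambda$, gives
$$(d_{i-1}+\lambda d_i)+(c_{i-1}+\lambda c_i)+\lambda(c_i+d_i)=c_{i-1}+d_{i-1}.$$
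This proves claim 3 for line 12. At the end $E=c_0+d_0=0$, which proves claim 4. ∎

The next lemma makes the decoys functions of the current state alone.

**Lemma 5 (Reconstruction Lemma).** For every $z$, the map $s\mapsto s[z]$ is injective on $S_z$.

*Proof.* We recover $s\in S_z$ from $s[z]$. The public part is given. If the clock is zero, then $s=0$. Otherwise the clock identifies the position in the program. It therefore identifies the level, the order of the list, and the registers that are zero in every copy because they are unwritten or cleared.

The keys satisfy $W_i^v=W_i^{z_i}+z_i+v$. Once line 3 has been executed, they determine every $u_i^v$ and every weight.

Suppose line 4 has been executed. Since $s\in S_z$, the guess is not $z$, so the vector $(u_i^{z_i})_i$ is nonzero. By Lemma 3, the values $Y_i^{z_i}$ determine $c_1,\dots,c_k$. These determine $\xi$ and every $Y_i^v$.

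If a register $Z$ of block $i$ links $c$ to a known $c'$ at level $r$, then $c=Z^{z_i}+\lambda_{i,r}^{z_i}c'$ is known, and so is every copy of $Z$. By Lemma 4, the registers $A_i,B_i$ currently in use form a chain ending at $\xi$. We recover them all from right to left. Between lines 9 and 10, $R_i$ has the same right endpoint as $B_j$, so it is recovered in the same way.

Finally, at a given position in the program, the scratch registers of each copy are fixed functions of that copy's other registers. ∎

### 6.5 Comparison with the Real Environment

**Lemma 6 (Indistinguishability Lemma).** Let $s\in S_z$, and let $a$ be an action that does not try $z$ at $s$. Let $s'$ be the next observation of the reference process. Then $s'\in S_z$, and $s'$ has the same law as the next observation of $(\mathcal M,\phi_z)$ from state $s[z]$ under action $a$.

*Proof.* The guess does not change between line 3 and the end of a run. So the only way to leave $S_z$ is to try $z$. Hence $s'\in S_z$, and $s'=\phi_z(s'[z])$ by the definition of $\phi_z$. It remains to show that $s'[z]$ has law $P(\cdot\mid s[z],a)$.

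The clock is public and $f=0$. So either both systems clear all features, or both execute the same instruction.

A deterministic instruction that acts within blocks, or within the public part, commutes with selecting copies. By claim 3 of Lemma 4, so do lines 10 and 12, since reading copy 0 gives the same result as reading copy $z_i$.

There are three kinds of random instruction.

- In line 1, the keys $W_i^{z_i}=W_i^0+z_i$ are independent and uniform.
- In line 9, $R_i^{z_i}=e+\lambda_{i,r}^{z_i}c''$ is uniform given $s$.
- In line 4, the guess differs from $z$, so $(u_i^{z_i})_i\neq0$. By Lemma 3, $(Y_i^{z_i})_i$ is uniform on $\mathbb F^k$.

In each case this is the law prescribed by $\mathcal M$. ∎

The lemma conditions on the entire observation. So for any selection that has not been tried, enlarging the parent set of a selected feature, even to all $n$ features, does not change its transition law. A superset test of any size has nothing to detect.

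### 6.6 Restricted Dynamics

**Corollary 2.** For all sufficiently large $M$ there is an FMDP with a single graph of in-degree at most 9, $M$ binary features, $O(M)$ actions, diameter $O(M)$ and $U^*=1$, with the following property. It has $2^k$ redundant encodings with $n\le2M$, where $k=\Omega(M^{1/3}/\log M)$, for which part 2 of Theorem 1 holds with $q=2$.

*Proof.* Replace the clock by $H-1$ banks of features, numbered $2,\dots,H$. Each bank holds all blocks, the public registers, and an *active* bit. There is still one flag $f$.

The start action fills and activates bank 2. If bank $h$ is active, $\mathrm{run}(h,\beta)$ applies instruction $h$ to it, stores the result in bank $h+1$, and activates that bank. For $h=H$ it sets $f$ instead. Under start and run actions, all other features become 0. Write actions are unchanged.

Over all actions together, a feature reads at most six features of the preceding bank, that bank's active bit, $f$, and itself. The states reachable before the first reward have at most one active bank. They correspond to states of the original FMDP, with the same transitions. Encode the active bank as $\phi_z$ does, and encode everything else by repetition. The proofs of Theorem 1 and Lemma 2 then apply unchanged.

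The number of features is $O(k\ell H)=O(k^3\ell^3)$. Take $\ell=\lceil\log_2M\rceil$, take $k$ to be a sufficiently small multiple of $M^{1/3}/\ell$, and pad as before. ∎

Apart from their coins, these FMDPs are deterministic. The hardness persists under constant noise if the unnecessary features may share that noise. We state this in the episodic setting, where transition tables and parent sets may depend on the step within the episode. An *extension* of an FMDP adds unnecessary features, which are drawn jointly from a kernel that depends on the step, the previous observation, the action, and the current necessary features.

**Theorem 2.** For every $k\ge2$ there is an episodic FMDP with two actions, $M=\mathrm{poly}(k)$ binary features and horizon $\mathrm{poly}(k)$, together with $2^k$ extensions with $n\le4M$, for which the following hold.

1. Parent sets have size at most 3 and do not depend on the action. Every entry of every transition table lies in $[0.001,\,0.999]$. The reward of an episode lies in $[0,1]$, and the optimal value is at least $0.4$.
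2. In a uniformly random extension, any learner that knows the FMDP and the family has expected reward at most $0.01+2T/2^k$ in episode $T$.

The proof is in Appendix A.

## 7 Discussion and Conclusion

Guo and Brunskill (2017) sought a sample complexity governed by the in-degree of the necessary features. We have shown that no such guarantee is possible once the unnecessary features may be functions of the current state. The worst-case cost is then exponential in the number of necessary features, even when their locations are the only unknown. This does not contradict their theorem. It shows that the conditional independence built into their model cannot be dropped, even for the unnecessary features alone.

They also asked whether the data needed for representation learning depends on the input representation or only on the underlying features and their structure. In our instances the underlying features appear verbatim in an input at most twice as long, and the cost rises from $O(M^2)$ steps to $2^{\Omega(M/\log M)}$.

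Several questions remain. We do not know whether the logarithm can be removed when $n=O(M)$, or what the right exponent is for a single graph. Our instances are worst cases that rely on exact relations among the copies, even in Theorem 2, and we make no claim about redundant features with independent noise of their own. It would be useful to find the weakest condition that admits features computed from the current state and still allows polynomial sample complexity.

## Appendix A: Proof of Theorem 2

Set $\eta=0.001$ and $\theta=0.01$. Take $b=1$, and let $\ell$ be the least integer with $k\le2^\ell-2$.

### A.1 The Circuit

Write one run of Algorithm 1, without the clock, as a Boolean circuit of size $\mathrm{poly}(k)$. Its nodes are fair coins, gates with at most two inputs, and $k$ input nodes. Input node $i$ adds the agent's action to key coin $i$. Every other coin is read by a single copy gate.

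Give each node a *label*, which is a set of at most two blocks. Bits of block $i$ have label $\{i\}$, and public bits have label $\emptyset$. Compute the new $B_j$ in line 10 with gates labeled $\{i,j\}$, and then copy it into nodes labeled $\{j\}$. Compute the new $E$ in line 12 with gates labeled $\{i\}$, and then copy it into public nodes. Call these final copies *handovers*. Except at handovers, a node's label contains the labels of its inputs.

Insert copy gates to make the circuit layered, carrying all registers forward and keeping the operations in program order. The input nodes lie in different layers, and the coins of one draw lie in the same layer.

A node has one *version* for each choice of copies of the blocks in its label, so it has at most four. The reference process assigns an *ideal value* to each version. Apart from the key coins, these values are functions of the guess $g$ and the list $\omega$ of uniform field elements drawn at lines 4 and 9. By Lemma 4, the ideal output is 0. By the same lemma, two versions of a handover's input that differ only in the dropped block have equal ideal values.

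### A.2 The Noisy FMDP

Let $L=Ck$, for a large constant $C$. Each circuit layer takes $L+1$ time steps. A coin becomes a single feature, drawn in the last of those steps. Every other node becomes a *column* with rows $0,\dots,L$, each of $L$ features, computed one row per step.

- Feature $p$ of row 0 applies the node's gate to feature $p$ of the last row of each input column, or to the coin and action that the node reads.
- Each feature of a later row takes the majority of three features of the preceding row. These three are chosen independently and uniformly, once and for all. We call these choices the *wiring*.

Each computed column feature is then flipped independently with probability $\eta$. At steps when a feature is not being computed, it is an independent Bernoulli$(\eta)$ bit. The reward, paid at the end of the episode, is the fraction of ones in the last row of the output column. This FMDP has the stated size, parent sets and transition probabilities.

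In the *noisy reference process*, each feature appears once for every version of its node. Coins take their ideal values. All versions of a feature share the same flips and the same idle bits. Each version of a gate reads the matching versions of its inputs, and a handover reads copy 0 of the dropped block.

Call a column feature *wrong* if it differs from the ideal value of its version. A column *fails* if either of the following occurs.

1. Some version has more than $3\theta L$ wrong features in row 0, or more than $\theta L$ in a later row.
2. Two versions with equal ideal values have different last rows.

**Lemma 7 (Restoration Lemma).** Fix $g$ and $\omega$. Over the wiring and the flips, the probability that some column fails is at most $\mathrm{poly}(k)\,L\,e^{-\theta^2L/2}$.

*Proof.* Consider a column, and condition on the earlier circuit layers, assuming that none of their columns has failed.

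Before the flips, row 0 has at most $2\theta L$ wrong features in each version. By Hoeffding's inequality, more than $\theta L$ flips occur with probability at most $e^{-\theta^2L/2}$.

Suppose a row has wrong fraction at most $3\theta$ in every version. In a given version, the features of the next row are wrong independently, each with probability at most $3(3\theta)^2+\eta<\theta/2$. So more than $\theta L$ of them are wrong with probability at most $e^{-\theta^2L/2}$. The first kind of failure therefore has probability at most $4(L+1)e^{-\theta^2L/2}$.

Now take two versions with equal ideal values. Let $\Delta_m$ be the fraction of positions at which they differ in row $m$. Since flips are shared, a feature of row $m+1$ differs only if its two majorities differ. In that case one majority is wrong, so at least two of the three chosen positions are wrong in that version. Also, at least one chosen position differs between the versions. Hence one of the three choices hits a differing position, and another hits a position that is wrong in one of the two versions.

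If both wrong fractions in row $m$ are at most $3\theta$, this event has probability at most $6\cdot\Delta_m\cdot6\theta\le\Delta_m/2$. Let $G_m$ be the event that rows $0,\dots,m-1$ satisfy that bound on the wrong fractions. By induction,
$$\mathbb E[\Delta_m\mathbf 1_{G_m}]\le2^{-m}.$$
A nonzero $\Delta_L$ is at least $1/L$, so $\Pr(\Delta_L>0,\,G_L)\le L2^{-L}$. Summing over pairs of versions and over columns proves the lemma. ∎

### A.3 Completing the Proof

The learner chooses $g$ adaptively. However, the contents of the columns are functions of $g$, $\omega$, the flips and the wiring. So a failure in an episode implies that some fixed $g$ fails with that episode's $\omega$ and flips. By Lemma 7, this event has probability at most $2^k\mathrm{poly}(k)Le^{-\theta^2L/2}$.

The bound on the first kind of failure also applies to a real execution in which the key is typed correctly, with errors measured against the noiseless circuit on the same coins. For large $C$, these two probabilities sum to at most $2^{-k}/10$ on average over the wiring. Fix a wiring for which their sum is at most this value. By Lemma 2, the optimal value is then at least $(\frac12-\frac1{40})(1-\theta)>0.4$. This proves part 1.

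We now define the extensions. Before any failure, the law of the next observation in the noisy reference process depends only on the step, the observation $s$ and the action. This is immediate for the columns. The coin draws depend only on the ideal values of current registers, and these are the majorities of the current rows.

Let $s[z]$ select, for each feature, the version that agrees with $z$. Extension $z$ first draws the necessary features $x'$ from the FMDP. It then draws the remaining features from the law just described, conditioned on $s'[z]=x'$. Wherever this is undefined, it repeats each necessary feature in all of its versions.

Before any failure or try of $z$, the reference process gives $s'[z]$ exactly the transition law of the FMDP from $s[z]$. For coins, this is the argument of Lemma 6. For handovers, the two versions that could be read have equal ideal values, and so have identical last rows. For all other features it holds by construction. Extension $z$ and the noisy reference process therefore have the same law until the first failure or try of $z$.

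If neither occurs in the first $T$ episodes, the reward in episode $T$ is at most $\theta$, because the ideal output is 0. Each episode fails with probability at most $2^{-k}/10$ and tries one selection. Averaging over $z$, the expected reward in episode $T$ is at most
$$\theta+\frac{T2^{-k}}{10}+T2^{-k}\le0.01+\frac{2T}{2^k}.\qquad∎$$
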